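\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumerate}

\begin{document}
\begin{frontmatter}

\title{Energy shaping or self-oscillation: a dichotomy for minimal controllers of nonholonomic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Energy shaping controllers can regulate a mechanical system without knowing its inertia or damping. This paper proves a converse for systems with at least three configuration variables whose admissible velocities are bracket generating and fully actuated. A smooth dynamic controller that is controllable and observable from its mechanical port either has a storage function, or sustains an exponentially stable limit cycle for an open set of position-dependent inertias and state-dependent positive dampings. A storage function is therefore necessary even for almost global regulation of all such plants. For continuous static or time-periodic feedback, we show that every law other than potential energy shaping plus damping injection has a periodic motion for some constant inertia matrix and some position-dependent damping. It follows that every continuous time-periodic stabiliser of a nonholonomic system oscillates, arbitrarily close to the target, for suitable inertia and damping. All results concern uncertainty with no a priori bounds.
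\end{abstract}

\end{frontmatter}

\section{Introduction}
A wheel that does not slip, or a blade that cannot slide sideways, limits the velocities of a mechanical system without limiting the configurations that it can reach. Once the constraint forces are eliminated, such a \emph{nonholonomic} system is a port-Hamiltonian (pH) system with fewer momenta than configuration variables \citep{vdS1994}. No continuous static feedback can asymptotically stabilise it at a point \citep{Brockett1983,Zabczyk1989}. Two standard remedies are time-periodic feedback \citep{Coron1992,Pomet1992,MCloskey1997} and feedback that is singular on a thin set \citep{Astolfi1996}.

Several energy shaping designs follow the second route. \cite{Fujimoto2012} used a non-smooth potential. \cite{Ferguson2018a} regulated the Chaplygin sleigh with a singular potential and singular damping, and \cite{Ferguson2018b} extended this design to systems with a chained structure. In the last two works, a single control law serves every inertia matrix and every damping matrix. This raises two questions. Is energy shaping the only way to obtain such robustness? And could the singularity be avoided by using a clock?

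The closest earlier results are converse passivity theorems. \cite{Colgate1988} showed that a linear time-invariant (LTI) system which is stable against all passive environments is passive. \cite{Khong2018} treated sums of an LTI map and a passive linear time-varying map under a uniform gain bound, and \cite{Khong2023} gave LTI converses for negative imaginary systems. For nonlinear state-space systems, \cite{Stramigioli2015} showed that any prescribed amount of energy can be drawn from a non-passive system by a passive environment that depends on that amount. These results do not settle our questions. Here the uncertain system has fixed kinematics, no springs and no additional states. Moreover, singular controllers are only required to work from almost every initial state, so a few bad trajectories do not rule a controller out. An attractor is needed.

In this paper we prove three results. They apply to systems with at least three configuration variables whose admissible velocities are bracket generating and fully actuated, with no bounds imposed on the inertia or damping.
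\begin{enumerate}[(i)]
\item A smooth, controllable and observable dynamic controller either has a storage function or produces an exponentially stable limit cycle for an open set of plants (Proposition \ref{main}).
\item A continuous static or time-periodic feedback either is potential energy shaping plus damping injection or produces a periodic motion for a plant with constant inertia matrix (Proposition \ref{static}).
\item A continuous time-periodic feedback that stabilises one nonholonomic plant produces, for other plants, periodic motions arbitrarily close to the target (Proposition \ref{clock}).
\end{enumerate}
Thus Brockett's obstruction, which periodic feedback removes for a known plant, returns when one region of attraction must serve all plants.

Three ideas in the proofs have precedents. The passage from cycles to a storage function is classical \citep{Hill1980,vdS2020}. Conformal changes of a metric are a known way to turn a curve into a geodesic; see, for example, \cite{Rifford2012}. Our stabilisation argument is a continuous-time relative of state nullification by output feedback \citep{Artstein2005}.

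Section \ref{probForm} describes the plants and controllers. Oscillating plants are constructed in Section \ref{construction}, and the oscillations are made attracting in Section \ref{stab}. Section \ref{memoryless} treats static and time-periodic feedback, Section \ref{example} applies the results to the sleigh and Section \ref{conclusion} concludes.

\textbf{Notation:}
Smooth means $C^\infty$. Formulas on manifolds are written in local coordinates. Gradients $\nabla$ are columns, subscripts as in $F_x$ denote Jacobians and $I_m$ is the $m\times m$ identity matrix. The flow of a vector field $Y$ is $e^{tY}$. An \emph{ellipsoid} is a set $\{v\in\mathbb{R}^m \mid v^\top Mv=1\}$ with $M=M^\top>0$.

\section{Problem formulation}\label{probForm}
\subsection{Nonholonomic system model}
Let $\mathcal{Q}$ be a smooth manifold of dimension $n\geq3$. Let the $m$ columns of $Q(q)$ be smooth, pointwise independent vector fields on $\mathcal{Q}$. We assume throughout that they are \emph{bracket generating}: together with their iterated Lie brackets, they span every tangent space. This forces $m\geq2$. The system is nonholonomic if $m<n$, but $m=n$ is also allowed.

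A \emph{plant} is a pair $(G,D)$. The inertia $G(q)$ is a smooth Riemannian metric, and the damping $D(q,v)=D^\top\geq0$ is a continuous $m\times m$ matrix. The plant is \emph{damped} if $D>0$ and \emph{smooth} if $D$ is smooth. Its equations of motion are
\begin{equation}\label{plant}
\begin{split}
\dot q&=Q(q)v,\qquad \mathcal{E}_G=u-D(q,v)v,\\
\mathcal{E}_G&\triangleq Q^\top\Big[\frac{d}{dt}(G\dot q)-\nabla_q\big(\tfrac12\dot q^\top G\dot q\big)\Big].
\end{split}
\end{equation}
With $M=Q^\top GQ$, the expression $\mathcal{E}_G$ equals $M\dot v$ plus a term quadratic in $v$. The kinetic energy $\mathcal{H}=\frac12v^\top Mv$ satisfies $\dot{\mathcal{H}}=v^\top\mathcal{E}_G$. In the momentum $p=Mv$, \eqref{plant} is the reduced pH model of \cite{vdS1994}. A known potential force can be absorbed into $u$.

\subsection{Controllers}
We consider controllers
\begin{equation}\label{controller}
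\dot\xi=f(q,\xi,v),\qquad u=h(q,\xi,v),
\end{equation}
whose state $\xi$ lies in a manifold $\Xi$ of dimension $k\geq0$. They are defined for $x=(q,\xi)$ in an open set $X\subset\mathcal{Q}\times\Xi$, and for $v$ in a set $\mathcal{B}$ that is either $\mathbb{R}^m$ or an open ball centred at zero. Unless stated otherwise, $f$ and $h$ are smooth. Singular controllers are included by leaving the singular configurations out of $X$.

The controller and the kinematics form a system with input $v$,
\begin{equation}\label{port}
\dot x=F(x,v)\triangleq\begin{bmatrix}Q(q)v\\ f(q,\xi,v)\end{bmatrix},
\end{equation}
which does not involve $G$ or $D$. A \emph{trajectory} is a solution of \eqref{port} in $X$, on a compact interval, with a piecewise continuous input taking values in a compact subset of $\mathcal{B}$. Its \emph{work} is $W=\int u^\top v\,dt$. A \emph{cycle} is a trajectory that ends where it starts.

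\begin{assum}\label{A1}
Any point of $X$ can be steered to any other by a trajectory with piecewise constant input.
\end{assum}
\begin{assum}\label{A2}
Along at least one trajectory, the linear time-varying system
\begin{equation}\label{obs}
\delta\dot\xi=f_\xi\,\delta\xi,\qquad \delta u=h_\xi\,\delta\xi
\end{equation}
is observable.
\end{assum}

A controller satisfying both assumptions is called \emph{minimal}. By Chow's theorem, every smooth static feedback on a connected open set $\Omega\subset\mathcal{Q}$ is minimal. A smooth $T$-periodic feedback corresponds to $X=\Omega\times\mathbb{R}/T\mathbb{Z}$ and $f=1$. It is minimal unless it is independent of time, in which case the clock can be dropped.

\subsection{Problem statement}
A \emph{self-oscillation} is a periodic solution of the closed loop \eqref{plant}, \eqref{controller} along which $v$ never vanishes. A self-oscillation prevents global regulation, and an attracting one prevents almost global regulation. Our objective is to characterise the controllers for which no damped plant has such a solution.

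\section{Construction of oscillating plants}\label{construction}
We start from a cycle on which the controller does positive work. The cycle is first perturbed until $q$ traces a simple closed curve. An inertia is then built along that curve, so that the plant stores and releases energy as the cycle requires.

\subsection{From a cycle to an embedded cycle}
It is convenient to let the time scale vary. We write
\begin{equation}\label{scaled}
\frac{dx}{d\tau}=\sigma(\tau)F(x,v(\tau)),\qquad dt=\sigma\,d\tau,
\end{equation}
where $\sigma$ is smooth and positive, and we regard a cycle as a triple $(x,v,\sigma)$ defined on a circle. Let $\Phi$ be the transition matrix of the linearisation of \eqref{scaled} in $x$. Let $\Psi$ be that of the $q$ equation, which does not involve $\xi$. An interval $[a,b]$ is called
\begin{itemize}
\item \emph{full} if no nonzero covector annihilates the vectors $\Phi(b,\tau)F(x(\tau),v(\tau))$ for almost all $\tau\in[a,b]$;
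\item \emph{$q$-full} if the same holds for $\Psi(b,\tau)Q(q(\tau))v(\tau)$;
\item \emph{observable} if \eqref{obs} is observable on it.
\end{itemize}
A variation $\delta\sigma=\eta$ on $[a,b]$ changes $x(b)$ by $\int\eta\,\Phi F\,d\tau$. Hence, on a full interval, finitely many smooth $\eta$ supported in $(a,b)$ generate every $\delta x(b)$. On a $q$-full interval they generate every $\delta q(b)$.

We use two known facts about a family of smooth vector fields on a manifold and the maps
\begin{equation}\label{word}
(t_1,\dots,t_r)\mapsto e^{t_rY_r}\circ\dots\circ e^{t_1Y_1}(x_0),\qquad t_i>0,
\end{equation}
where the $Y_i$ belong to the family.
\begin{enumerate}[(F1)]
\item If the family can steer any point to any other in forward time, then for all $x_0,x_1$ some map \eqref{word} takes the value $x_1$ at a point where it is a submersion \citep{Sussmann1976}.
\item If the family is bracket generating, then for all $x_0$ and $\epsilon>0$ some map \eqref{word} is a submersion at a point with $\sum t_i<\epsilon$ \citep{Krener1974}.
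\end{enumerate}
The derivative of \eqref{word} in $t_i$ is $Y_i$ transported to the end point. For the fields $F(\cdot,c)$, being a submersion therefore means that the trajectory is full. For the fields $Qc$, it means that the trajectory is $q$-full.

In the next two lemmas, $h$ need only be continuous if observability is not in question.

\begin{lem}\label{closing}
Let $(x,v,\sigma)$ be a cycle with a full interval $\mathcal{I}$, and let $\tau_0\notin\mathcal{I}$. Let $v_j\to v$ in $L^1$, with values in a fixed compact subset of $\mathcal{B}$. Then, for large $j$, there are cycles $(x_j,v_j,\sigma_j)$ with $x_j(\tau_0)=x(\tau_0)$ and $\sigma_j=\sigma$ outside $\mathcal{I}$, such that $(x_j,\sigma_j)\to(x,\sigma)$ uniformly. Their work converges to that of the given cycle. Each full, $q$-full or observable interval remains so for large $j$.
\end{lem}
\begin{pf}
See Appendix \ref{proofs}. \qed
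\end{pf}

\begin{lem}\label{embedded}
Let $\mathcal{U}$ be either $\mathcal{B}$ or an ellipsoid in $\mathcal{B}$. Suppose that, with inputs in $\mathcal{U}$, Assumption \ref{A1} holds and some cycle has positive work. Fix $N\geq3$ and $q^\circ\in\mathcal{Q}$. Then there is a smooth cycle, of some period $L$, such that:
\begin{enumerate}[(i)]
\item its work is positive and $v$ takes values in $\mathcal{U}\setminus\{0\}$;
\item $q$ is an embedding of the circle and avoids $q^\circ$;
\item $(0,L)$ contains disjoint full intervals $\mathcal{I}_1<\dots<\mathcal{I}_N$.
\end{enumerate}
If $k=0$, or if $\mathcal{U}=\mathcal{B}$ and Assumption \ref{A2} holds, the cycle can also be given observable intervals in $(0,L)$ with
\begin{equation}\label{windows}
\mathcal{O}_1<\mathcal{I}_1<\mathcal{O}_2<\dots<\mathcal{O}_N<\mathcal{I}_N.
\end{equation}
\end{lem}
\begin{pf}
\emph{Step 1: a smooth cycle.}
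Let $x_0$ be the initial point of the cycle with positive work. By (F1) there is a cycle from $x_0$ that ends with a full interval. When observable intervals are required, we let it pass through the trajectory of Assumption \ref{A2} beforehand. Connecting pieces of positive duration keep these intervals apart. Follow this cycle $N$ times, and then follow the positive cycle until the total work is positive.

As $m\geq2$, the set $\mathcal{U}\setminus\{0\}$ is connected. The input is therefore an $L^1$ limit of smooth periodic inputs in $\mathcal{U}\setminus\{0\}$, with values in a fixed compact subset of $\mathcal{B}$. Lemma \ref{closing} gives a smooth cycle with every required property except (ii). These properties persist under the small perturbations made below.

On this cycle $dq/d\tau\neq0$. Hence there is $\ell>0$ such that every cycle with $(x,v,\sigma)$ uniformly close to it satisfies
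\begin{equation}\label{local}
q(s)\neq q(\tau)\quad\text{if}\quad 0<\operatorname{dist}(s,\tau)\leq\ell.
\end{equation}
Indeed, on each short arc some local coordinate of $q$ has a derivative bounded away from zero. All later perturbations are kept within this uniform neighbourhood.

\emph{Step 2: many $q$-full intervals.}
Choose finitely many short intervals $\mathcal{J}_j$ such that every arc of length $\ell$ contains one of them, and each of them is disjoint from some $\mathcal{I}_i$. We make them $q$-full one at a time.

Let $\mathcal{J}_j=[a,b]$. Every neighbourhood of $v(a)$ in $\mathcal{U}\setminus\{0\}$ spans $\mathbb{R}^m$, so the corresponding fields $Qc$ are bracket generating. By (F2), we can replace $v$ on an arbitrarily short interval $[a,a']$ by a step function, with values arbitrarily close to $v(a)$, which makes the trajectory from $q(a)$ $q$-full there. Close the cycle by Lemma \ref{closing}, using $\tau_0=a$ and a full interval disjoint from $\mathcal{J}_j$. This does not alter $q$ on $[a,a']$, so $\mathcal{J}_j$ is now $q$-full. Then smooth the jumps of the input and apply Lemma \ref{closing} again. If both changes are small enough, the intervals treated earlier remain $q$-full.

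\emph{Step 3: removal of double points.}
Choose finitely many smooth functions $\eta_i$ that include a generating set for each of the full and $q$-full intervals above. Let $\mathcal{Z}$ be the set of pairs $z=(x(0),c)$, near the present pair $z_0$, for which the solution with time scale $\sigma+\sum c_i\eta_i$ closes up. Since $\mathcal{I}_1$ is full, $\mathcal{Z}$ is a manifold. Its tangent vectors at $z_0$ are the variations for which the linearised solution $\delta x$ is periodic.

Let $\operatorname{dist}(s,\tau)\geq\ell$. One of $\mathcal{I}_1,\mathcal{I}_2,\mathcal{I}_3$ contains neither point. Name the points so that this interval lies on the arc from $\tau$ to $s$. The arc from $s$ to $\tau$ contains some $\mathcal{J}_j$. Start from $\delta x(s)=0$, use $\mathcal{J}_j$ to give $\delta q(\tau)$ any value, and use the full interval to return $\delta x$ to zero at $s$. Thus $z\mapsto(q(s),q(\tau))$ is transversal at $z_0$ to the diagonal of $\mathcal{Q}\times\mathcal{Q}$. By compactness, this holds for all $z$ near $z_0$ and all such pairs $(s,\tau)$.

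By the parametric transversality theorem, for almost every $z$ near $z_0$ the map $(s,\tau)\mapsto(q(s),q(\tau))$ is transversal to the diagonal on $\{\operatorname{dist}(s,\tau)>\ell\}$. The diagonal has codimension $n>2$, so it is missed. Together with \eqref{local}, this makes $q$ an embedding.

Finally, any given $\tau$ lies outside two of the full intervals. One of them can be used to prescribe $\delta q(\tau)$ and the other to close up. Hence $z\mapsto q(\tau)$ is a submersion, and for almost every $z$ near $z_0$ the curve also avoids $q^\circ$. \qed
\end{pf}

\subsection{From an embedded cycle to a plant}
From now on, cycles are written in the time $t$. We use the following elementary extension property. Let $\gamma$ be a smooth embedded closed curve. Let a function $g(t)$ and a covector $\alpha(t)$ along $\gamma$ be smooth and periodic, with
\begin{equation}\label{compat}
\alpha(t)\dot\gamma(t)=\dot g(t).
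\end{equation}
Then some smooth function on the ambient manifold has value $g(t)$ and differential $\alpha(t)$ at $\gamma(t)$. To see this, take $g(t)+\alpha(t)\nu$ on a tubular neighbourhood, where $\nu$ is the normal coordinate, and join it to a constant with a cut-off function. If $g>0$, the extension can be taken positive. If $g=0$, it can be taken uniformly small and supported in a thin neighbourhood of $\gamma$.

\begin{lem}\label{inertia}
Consider a smooth cycle with positive work on which $q$ is an embedding. For every metric $G_0$ there are a smooth function $\mu(q)>0$ and a constant $d_0>0$ such that the cycle is a self-oscillation of the plant $(\mu G_0,d_0I_m)$.
\end{lem}
\begin{pf}
Let $M_0$ and $\mathcal{H}_0$ belong to $G_0$, and note that $\mathcal{H}_0>0$ on the cycle. Put $d_0=W/\oint|v|^2dt$. Then
\begin{equation}
E(t)=E_0+\int_0^t\big(u^\top v-d_0|v|^2\big)\,dt'
\end{equation}
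is periodic, and it is positive for large $E_0$. Define
\begin{equation}\label{beta}
g=\frac{E}{\mathcal{H}_0},\qquad
\beta=\frac{g\,\mathcal{E}_{G_0}+\dot gM_0v-u+d_0v}{\mathcal{H}_0}.
\end{equation}
Since $\dot E=\dot g\mathcal{H}_0+g\dot{\mathcal{H}}_0$,
\begin{equation}
v^\top\beta=\frac{g\dot{\mathcal{H}}_0+2\dot g\mathcal{H}_0-\dot E}{\mathcal{H}_0}=\dot g.
\end{equation}
The covector $\alpha=\beta^\top M_0^{-1}Q^\top G_0$ satisfies $\alpha Q=\beta^\top$, and hence \eqref{compat}. There is therefore a smooth $\mu>0$ with $\mu=g$ and $Q^\top\nabla\mu=\beta$ along the curve. By \eqref{plant} and \eqref{beta},
\begin{equation}
\mathcal{E}_{\mu G_0}=g\,\mathcal{E}_{G_0}+\dot gM_0v-\mathcal{H}_0Q^\top\nabla\mu=u-d_0v,
\end{equation}
which is the required equation of motion. \qed
\end{pf}

\section{Stability analysis}\label{stab}
The oscillation of Lemma \ref{inertia} may be unstable. We now make it attracting by a uniformly small change of the damping. The difficulty is that the damping depends only on $(q,v)$, whereas the instability may lie in the controller state. After linearisation, this is a static output feedback problem with a time-varying gain.

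\begin{lem}\label{linear}
Consider the system
\begin{equation}\label{LTV}
\dot\zeta=A(t)\zeta+B(t)a,\qquad y=C(t)\zeta,
\end{equation}
with smooth coefficients on $[0,L]$, where $\zeta\in\mathbb{R}^N$, $a\in\mathbb{R}^m$ and $m\geq2$. Suppose that $C(t)B(t)$ is injective for all $t$. Suppose also that $(0,L)$ contains disjoint closed intervals \eqref{windows}, such that the system is observable on each $\mathcal{O}_i$ and controllable on each $\mathcal{I}_i$. Then a feedback $a=K(t)y$, with $K$ smooth and supported in $(0,L)$, can make the transition matrix over $[0,L]$ arbitrarily small.
\end{lem}
\begin{pf}
See Appendix \ref{proofs}. \qed
\end{pf}

\begin{lem}\label{attract}
Suppose that a smooth damped plant $(G,D_0)$ has a self-oscillation on which $q$ is an embedding. Suppose that it has observable and full intervals \eqref{windows} with $N=n+k+m-1$. Then there are smooth $D>0$, arbitrarily close to $D_0$ in the uniform norm, for which the same motion is an exponentially stable periodic orbit.
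\end{lem}
\begin{pf}
Add a term $a\in\mathbb{R}^m$ to the closed-loop equation for $\dot v$ and linearise along the orbit. The tangent $(\dot x,\dot v)$ solves the linearised equation with $a=0$. We may therefore take as state $\zeta$ the class of $(\delta x,\delta v)$ modulo $(\dot x,\dot v)$. As output $y$ we take the class of $(\delta q,\delta v)$ modulo $(\dot q,\dot v)$. In smooth bases over one period, this is a system \eqref{LTV}. Since $\dot q\neq0$, the matrix $CB$ is injective.

\emph{Observability.}
Suppose that $a=0$ and $(\delta q,\delta v)=\kappa(t)(\dot q,\dot v)$ on $\mathcal{O}_i$. Both pairs satisfy the linearisation of $\dot q=Qv$, so $\dot\kappa\,\dot q=0$ and $\kappa$ is constant. After subtracting $\kappa(\dot x,\dot v)$, we have $\delta q=0$ and $\delta v=0$. The remaining equations are $\delta\dot\xi=f_\xi\delta\xi$ and $M^{-1}h_\xi\delta\xi=0$. As $\mathcal{O}_i$ is observable, $\delta\xi=0$ and so $\zeta=0$.

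\emph{Controllability.}
Let $\mathcal{I}_i=[t_0,t_1]$. Starting from zero, a suitable input $a$ produces any smooth $\delta v$ with $\delta v(t_0)=0$, and then
\begin{equation}
\delta x(t_1)=\int_{t_0}^{t_1}\Phi(t_1,t)F_v\,\delta v\,dt.
\end{equation}
Let a covector $(\lambda,\rho)$ annihilate all the resulting pairs $(\delta x(t_1),\delta v(t_1))$, and also $(\dot x(t_1),\dot v(t_1))$. Concentrating $\delta v$ near $t_1$ gives $\rho=0$. It follows that $\lambda\Phi(t_1,t)F_v=0$ on $\mathcal{I}_i$, and hence
\begin{equation}
\frac{d}{dt}\big[\lambda\Phi(t_1,t)F(x(t),v(t))\big]=\lambda\Phi(t_1,t)F_v\dot v=0.
\end{equation}
The bracketed quantity equals $\lambda\dot x(t_1)=0$ at $t_1$, so it vanishes on $\mathcal{I}_i$. As $\mathcal{I}_i$ is full, $\lambda=0$. This proves controllability on $\mathcal{I}_i$.

\emph{Realisation as damping.}
Lemma \ref{linear} gives a gain $K$ for which the linearised return map has norm less than one. View $K(t)$ as a periodic linear map of $(\delta q,\delta v)$ that annihilates $(\dot q,\dot v)$. Apply the extension property, with $g=0$, to the embedded curve $(q(t),v(t))$. This gives a smooth $\psi(q,v)\in\mathbb{R}^m$ that vanishes on the curve and has differential $K$ there. It can be taken arbitrarily small, with support in a fixed compact set on which $v\neq0$. Put $\phi=-M\psi$ and
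\begin{equation}
D=D_0+\frac{\phi v^\top+v\phi^\top}{|v|^2}-\frac{\phi^\top v}{|v|^4}\,vv^\top.
\end{equation}
This matrix is smooth, symmetric and uniformly close to $D_0$, and it is positive definite for small $\psi$. Since $Dv=D_0v-M\psi$, the change adds exactly $\psi$ to $\dot v$. The orbit is preserved, and its transverse linearisation is \eqref{LTV} with $a=Ky$. \qed
\end{pf}

The main result can now be stated.

\begin{prop}\label{main}
For a smooth minimal controller, exactly one of the following holds.
\begin{enumerate}[(i)]
\item There is a locally bounded \emph{storage function} $S:X\to\mathbb{R}$ such that, along every trajectory,
\begin{equation}\label{storage}
S(x(t_1))-S(x(t_0))\leq-\int_{t_0}^{t_1}u^\top v\,dt.
\end{equation}
In this case $\mathcal{H}+S$ is non-increasing for every plant. For every damped plant, $v(t)\to0$ along each solution that remains in a compact subset of $X\times\mathcal{B}$.
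\item For every metric $G_0$ and every $\epsilon\in(0,1)$, there are a smooth function $\mu(q)>0$, a constant $d_0>0$ and a smooth $D(q,v)$ with $\|D-d_0I_m\|\leq\epsilon d_0$, such that the plant $(\mu G_0,D)$ has an exponentially stable self-oscillation. So does every smooth plant that is sufficiently $C^2$-close to this one near the orbit.
\end{enumerate}
Under Assumption \ref{A1} alone, either (i) holds or, for every $G_0$, some damped plant $(\mu G_0,d_0I_m)$ has a self-oscillation.
\end{prop}
\begin{pf}
If a locally bounded $S$ satisfies \eqref{storage}, then along closed-loop solutions
\begin{equation}
\big[\mathcal{H}+S\big]_{t_0}^{t_1}\leq-\int_{t_0}^{t_1}v^\top Dv\,dt.
\end{equation}
For a damped plant and a solution in a compact set, this gives $v\in L^2$. As $\dot v$ is bounded, $v\to0$. In particular, (i) excludes self-oscillations of damped plants.

Suppose that no cycle has positive work. Fix $x_0$ and let $S(x)$ be the infimum of $-W$ over all trajectories from $x_0$ to $x$. Every trajectory from $x$ back to $x_0$ completes a cycle, so its work is a lower bound for $S(x)$. By (F1) and the implicit function theorem, all points near a given point can be reached from $x_0$, and steered to $x_0$, with bounded work. Hence $S$ is finite and locally bounded. Concatenating trajectories gives \eqref{storage}.

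Suppose instead that some cycle has positive work. Apply Lemma \ref{embedded} with $\mathcal{U}=\mathcal{B}$ and $N=n+k+m-1$, and then Lemma \ref{inertia}. This gives a self-oscillation of $(\mu G_0,d_0I_m)$ using Assumption \ref{A1} only. Under Assumption \ref{A2}, Lemma \ref{attract} makes it exponentially stable. Such an orbit persists under $C^1$-small changes of the vector field, which completes (ii). \qed
\end{pf}

\begin{cor}\label{almost}
Suppose that a smooth minimal controller makes $q(t)$ converge from a dense set of initial states in $X\times\mathcal{B}$, for every smooth damped plant. Then it has a storage function.
\end{cor}
\begin{pf}
In case (ii), $q(t)$ fails to converge throughout the open basin of the self-oscillation. \qed
\end{pf}

\begin{rem}
Property (i) is cyclo-passivity, since $S$ need not be bounded below. If, for one plant, every solution starting from rest brings $x$ into a fixed compact set $\mathcal{K}\subset X$, then monotonicity of $\mathcal{H}+S$ gives $S\geq\inf_{\mathcal{K}}S$. The controller is then passive.
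\end{rem}

\begin{rem}
Assumption \ref{A1} cannot be dropped. Take $\dot\xi=|v|^2$ and $u=e^\xi u_0(q)$, where $u_0$ does positive work around some admissible loop. There is no self-oscillation, because $\xi$ increases. However, following the loop ever more slowly extracts unbounded work while $x$ remains bounded, so (i) also fails.
\end{rem}

\section{Static and time-periodic feedback}\label{memoryless}
When the only controller state is a clock, the storage function becomes a potential energy. In this case constant inertia matrices suffice, and the feedback need only be continuous.

Let $u_0(q)$ be continuous on an open set $\Omega\subset\mathcal{Q}$. We write $u_0=-Q^\top\nabla V$ if $V$ is continuous and $\dot V=-u_0^\top v$ along every solution of $\dot q=Qv$ in $\Omega$. For differentiable $V$, this is the usual meaning.

\begin{prop}\label{static}
Let $\Omega\subset\mathcal{Q}$ be open and connected. Let $u(t,q,v)$ be continuous on $\mathbb{R}\times\Omega\times\mathcal{B}$ and $T$-periodic in $t$. Exactly one of the following holds.
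\begin{enumerate}[(i)]
\item The feedback is time-invariant potential energy shaping plus damping injection:
\begin{equation}\label{ES}
u=-Q^\top\nabla V(q)-d(t,q,v),
\end{equation}
with $d(t,q,0)=0$ and $v^\top d\geq0$.
\item Some plant with constant $M$ and continuous damping $D(q)>0$ has a self-oscillation in $\Omega\times\mathcal{B}$.
\end{enumerate}
If $u$ is smooth, then $V$ is smooth in (i) and $D$ can be taken smooth in (ii). If $u$ is smooth and static, the self-oscillation in (ii) can be made exponentially stable, with constant $M$ and a smooth $D(q,v)>0$.
\end{prop}
\begin{pf}
Under (i), $\frac{d}{dt}(\mathcal{H}+V)\leq-v^\top Dv$, which excludes (ii). Take $X=\Omega\times\mathbb{R}/T\mathbb{Z}$ and consider the condition:
\begin{itemize}
\item[$(*)$] no cycle whose input lies on a single ellipsoid in $\mathcal{B}$ has positive work.
\end{itemize}
Steps 1--3 show that $(*)$ implies (i). Step 4 shows that its failure implies (ii). Write $u_0(t,q)=u(t,q,0)$.

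\emph{Step 1: $u_0$ is independent of $t$.}
Suppose that $g(t)=e^\top u_0(t,q_0)$ is not constant, for some $q_0$ and some unit vector $e$. There is a $T$-periodic step function $\chi$ with values $\pm1$ such that $\int_0^T\chi=0$ and $\int_0^T\chi g>0$. Indeed, take $\chi=1$ near a maximum of $g$ and $\chi=-1$ on an equally short interval near a minimum, and let $\chi$ alternate rapidly elsewhere. For small $c>0$, the input $c\chi(t)e$ moves $q$ back and forth on one integral curve and gives a cycle. Its work is $c\int_0^T\chi g+o(c)>0$, contrary to $(*)$.

\emph{Step 2: $u_0$ has a potential.}
Take a closed solution of $\dot q=Qv$ in $\Omega$ with piecewise constant input. Traverse it at constant speed $|v|=c$, and let $c\to0$ through values for which the duration is a multiple of $T$. The work tends to $\oint u_0^\top v\,dt$, which does not depend on the parametrisation. By $(*)$ this integral is non-positive. Reversing the loop shows that it is zero.

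By Chow's theorem, we may therefore define $V(q)=-\int u_0^\top v\,dt$ along any path with piecewise constant input from a fixed base point to $q$. The composition of $V$ with a map \eqref{word} from the base point is continuous, and is smooth if $u$ is. By (F1), $V$ has the same regularity. Approximating a general input by step functions now gives $u_0=-Q^\top\nabla V$.

\emph{Step 3: the remainder dissipates.}
Put $d=u_0-u$, and suppose that $v_0^\top d(t_0,q_0,v_0)<0$. Apply the input $v_0$ from $(t_0,q_0)$ for a short time, so that $\omega=-\int v_0^\top d\,dt>0$. Choose a basis $e_1,\dots,e_m$ with no element parallel to $v_0$. By Chow's theorem, we can return to $q_0$ within $\Omega$ along finitely many arcs of the fields $\pm Qe_i$.

Consider the ellipsoid with one semi-axis $v_0$ and all others of small length $\epsilon$. It lies in $\mathcal{B}$ and meets the line $\mathbb{R}e_i$ at points $\pm r_i(\epsilon)e_i$, where $r_i(\epsilon)\to0$. Follow the return path with these inputs. The total duration depends continuously on $\epsilon$ and tends to infinity, so it is a multiple of $T$ along a sequence $\epsilon\to0$. The force $u_0$ does no work on these cycles. The return path has fixed length, and $d\to0$ uniformly on it. The work is thus $\omega+o(1)>0$, contrary to $(*)$. This proves (i).

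\emph{Step 4: a heavy plant.}
Suppose that $(*)$ fails for the ellipsoid $v^\top M_0v=1$. Assumption \ref{A1} holds with inputs on this ellipsoid: Chow's theorem steers $q$, and moving back and forth adjusts the clock. Lemma \ref{embedded} gives a smooth cycle $(q(s),v(s))$ on the ellipsoid, with $q$ an embedding. It starts at some time $t_0$, and its period $L$ is a multiple of $T$. Its power
\begin{equation}
P(s)=v(s)^\top u(t_0+s,q(s),v(s))
\end{equation}
is continuous and has positive mean. Hence there is a smooth $L$-periodic function $b$ with $b'<P$. For a large constant $\mu$, put
\begin{equation}
r(s)=\sqrt{c+\frac{2b(s)}{\mu}},\qquad t(s)=t_0+\int_0^s\frac{ds'}{r(s')}.
\end{equation}
By the intermediate value theorem, we can choose $c$ with $|c-1|\leq2\max|b|/\mu$ so that $t(L)=t_0+L$. As $\mu\to\infty$, we have $r\to1$ and $t(s)\to t_0+s$ uniformly.

Now pass through $q(s)$ at time $t(s)$, so that the velocity becomes $\tilde v=rv$. Let $G_0$ be any metric with $Q^\top G_0Q=M_0$. For the inertia $\mu G_0$, the kinetic energy is $\mu c/2+b$, and its time derivative is $rb'$. Along the new motion, $\phi=u-\mathcal{E}_{\mu G_0}$ therefore satisfies
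\begin{equation}
\phi^\top\tilde v=r\,\big(P-b'+o(1)\big)>0
\end{equation}
for large $\mu$. The matrix
\begin{equation}
D=\frac{\phi\phi^\top}{\phi^\top\tilde v}+I_m-\frac{\tilde v\tilde v^\top}{|\tilde v|^2}
\end{equation}
is positive definite, and $D\tilde v=\phi$. Since $q$ is an embedding, $D$ extends from the curve to a positive definite function of $q$. This function is continuous, and is smooth if $u$ is. This proves (ii).

If $u$ is smooth and static, carry out Step 4 without the clock and with $N=n+m-1$. Multiplying $v$ by $r$ acts on $\dot q=Qv$ as a change of $\sigma$, so the full intervals remain full. Lemma \ref{attract} then applies with $k=0$. \qed
\end{pf}

\begin{rem}\label{heavy}
Steps 1 and 2 work with the spheres of any fixed quadratic norm. Hence, if $u(t,q,0)$ is not a time-invariant potential force, the inertia in (ii) can be taken to be a constant multiple of any given inertia with constant $M$.
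\end{rem}

We can now answer the question about clocks. As usual for continuous right-hand sides, asymptotic stability refers to all solutions.

\begin{prop}\label{clock}
Let $m<n$. Suppose that a continuous time-periodic feedback $u(t,q,v)$ makes $(q^*,0)$ locally asymptotically stable for one plant. Then every neighbourhood of $(q^*,0)$ contains a self-oscillation of some plant with constant $M$ and continuous $D(q)>0$. If $u$ is smooth for $q\neq q^*$, every neighbourhood also contains an exponentially stable self-oscillation of some smooth damped plant.
\end{prop}
\begin{pf}
Choose a connected neighbourhood $\Omega\times\mathcal{B}$ of $(q^*,0)$ inside the given one, and suppose that \eqref{ES} holds on it. Consider the stabilised plant and a point $q\neq q^*$ close to $q^*$. Solutions from $(q,0)$ remain in $\Omega\times\mathcal{B}$ and converge to $(q^*,0)$. Since $\mathcal{H}+V$ does not increase, $V(q)\geq V(q^*)$. Moreover $u_0(q)\neq0$, as otherwise $(q,0)$ would be a constant solution. Thus $q$ is not a local minimum of $V$, and it follows that $V(q)>V(q^*)$.

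Along $\dot q=Q(q)u_0(q)$ we have $\dot V=-|u_0|^2$. Hence $V$ is a strict Lyapunov function, and the continuous feedback $v=u_0(q)$ asymptotically stabilises $q^*$ for $\dot q=Qv$. Brockett's condition, which also holds for continuous feedback \citep{Zabczyk1989}, then requires $(q,v)\mapsto Q(q)v$ to map every neighbourhood of $(q^*,0)$ onto a neighbourhood of zero. This is false. Since $m<n$ and $Q$ has constant rank, a vector outside the range of $Q(q^*)$ lies outside the range of $Q(q)$ for all nearby $q$, and so do its nonzero multiples.

Therefore \eqref{ES} fails, and Proposition \ref{static} gives the first claim. Its proof also gives a cycle with positive work, which by Lemma \ref{embedded} can be taken to avoid $q^*$. If $u$ is smooth for $q\neq q^*$, it defines a smooth minimal controller over the connected set $\Omega\setminus\{q^*\}$. The cycle rules out a storage function, so Proposition \ref{main} gives the second claim. \qed
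\end{pf}

\section{Example: the Chaplygin sleigh}\label{example}
For the sleigh, $q=(q_1,q_2,\theta)$ and the columns of $Q$ are
\begin{equation}
Y_1=\cos\theta\,\partial_{q_1}+\sin\theta\,\partial_{q_2},\qquad Y_2=\partial_\theta.
\end{equation}
Let the sleigh have mass $m_s$ and central moment of inertia $J$. Let its centre of mass lie $l_1$ ahead of the contact point and $l_2$ to its left. Then
\begin{equation}
M=\begin{bmatrix}m_s&-m_sl_2\\-m_sl_2&J+m_s(l_1^2+l_2^2)\end{bmatrix}.
\end{equation}
Every positive definite $2\times2$ matrix has this form, so the inertias needed in Proposition \ref{static} are those of rigid sleighs. The law of \cite{Ferguson2018a} has the form \eqref{ES} on each of the sets $\theta>0$ and $\theta<0$. By Proposition \ref{static}, every smooth static law on these sets that regulates all smooth damped sleighs from almost every initial state has this form too.

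The condition is easy to test. The field $Y_3=[Y_2,Y_1]=-\sin\theta\,\partial_{q_1}+\cos\theta\,\partial_{q_2}$ commutes with $Y_1$. If the components of $u(q,0)$ are $u_i=-Y_iV$, then
\begin{equation}\label{test}
Y_1(Y_2u_1-Y_1u_2)=Y_3u_1.
\end{equation}
As an illustration, put $z_2=q_1\cos\theta+q_2\sin\theta$ and $z_3=q_1\sin\theta-q_2\cos\theta$. Close a velocity loop around a kinematic law of the type introduced by \cite{Astolfi1996}:
\begin{equation}\label{loop}
u=k_0\left(\begin{bmatrix}-k_1z_2+k_2z_3/\theta\\-k_3\theta\end{bmatrix}-v\right),\qquad k_i>0.
\end{equation}
This law uses neither the inertia nor the damping. However, the left side of \eqref{test} is $k_0k_2/\theta$ and the right side is $-k_0k_2/\theta$. By Proposition \ref{static} and Remark \ref{heavy}, no choice of gains makes \eqref{loop} robust. Any given sleigh, made heavy enough and given a suitable smooth positive damping, has a stable limit cycle.

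\section{Conclusion}\label{conclusion}
For the systems considered here, a smooth minimal controller avoids attracting self-oscillations for every inertia and positive damping exactly when it has a storage function. A continuous static or time-periodic feedback avoids all self-oscillations exactly when it is potential energy shaping plus damping injection. Under nonholonomic constraints, no such feedback that is continuous at the target can asymptotically stabilise it. The singularity in the robust designs for the sleigh therefore cannot be traded for a periodic clock.

The plants that we construct may be heavy and may have rapidly varying coefficients, and the basins of their limit cycles may be small. The results do not exclude non-passive designs when bounds on the plant are known. They also do not cover hybrid controllers, non-periodic time dependence or adaptive laws with monotone gains.

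\begin{thebibliography}{99}

\bibitem[{Artstein and Weiss(2005)}]{Artstein2005}
Artstein, Z. and Weiss, G. (2005). State nullification by memoryless output feedback. \emph{Math. Control Signals Systems}, 17, 38--56.

\bibitem[{Astolfi(1996)}]{Astolfi1996}
Astolfi, A. (1996). Discontinuous control of nonholonomic systems. \emph{Systems Control Lett.}, 27, 37--45.

\bibitem[{Brockett(1983)}]{Brockett1983}
Brockett, R.W. (1983). Asymptotic stability and feedback stabilization. In \emph{Differential Geometric Control Theory}, 181--191. Birkh\"auser.

\bibitem[{Colgate and Hogan(1988)}]{Colgate1988}
Colgate, J.E. and Hogan, N. (1988). Robust control of dynamically interacting systems. \emph{Int. J. Control}, 48, 65--88.

\bibitem[{Coron(1992)}]{Coron1992}
Coron, J.-M. (1992). Global asymptotic stabilization for controllable systems without drift. \emph{Math. Control Signals Systems}, 5, 295--312.

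\bibitem[{Ferguson et~al.(2018a)}]{Ferguson2018a}
Ferguson, J., Donaire, A., and Middleton, R.H. (2018a). Discontinuous energy shaping control of the Chaplygin sleigh. arXiv:1801.06278.

\bibitem[{Ferguson et~al.(2018b)}]{Ferguson2018b}
Ferguson, J., Donaire, A., Renton, C., and Middleton, R.H. (2018b). A port-Hamiltonian approach to the control of nonholonomic systems. arXiv:1801.06954.

\bibitem[{Fujimoto et~al.(2012)}]{Fujimoto2012}
Fujimoto, K., Sakai, S., and Sugie, T. (2012). Passivity based control of a class of Hamiltonian systems with nonholonomic constraints. \emph{Automatica}, 48, 3054--3063.

\bibitem[{Hill and Moylan(1980)}]{Hill1980}
Hill, D.J. and Moylan, P.J. (1980). Dissipative dynamical systems: basic input-output and state properties. \emph{J. Franklin Inst.}, 309, 327--357.

\bibitem[{Khong and van~der Schaft(2018)}]{Khong2018}
Khong, S.Z. and van der Schaft, A.J. (2018). The converse of the passivity and small-gain theorems for input-output maps. \emph{Automatica}; arXiv:1707.00148.

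\bibitem[{Khong et~al.(2023)}]{Khong2023}
Khong, S.Z., Zhao, D., and Lanzon, A. (2023). Converse negative imaginary theorems. arXiv:2306.02016.

\bibitem[{Krener(1974)}]{Krener1974}
Krener, A.J. (1974). A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. \emph{SIAM J. Control}, 12, 43--52.

\bibitem[{M'Closkey and Murray(1997)}]{MCloskey1997}
M'Closkey, R.T. and Murray, R.M. (1997). Exponential stabilization of driftless nonlinear control systems using homogeneous feedback. \emph{IEEE Trans. Automat. Control}, 42, 614--628.

\bibitem[{Pomet(1992)}]{Pomet1992}
Pomet, J.-B. (1992). Explicit design of time-varying stabilizing control laws for a class of controllable systems without drift. \emph{Systems Control Lett.}, 18, 147--158.

\bibitem[{Rifford(2012)}]{Rifford2012}
Rifford, L. (2012). Closing geodesics in $C^1$ topology. \emph{J. Differential Geom.}, 91, 361--381.

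\bibitem[{Stramigioli(2015)}]{Stramigioli2015}
Stramigioli, S. (2015). Energy-aware robotics. In \emph{Mathematical Control Theory I}, 37--50. Springer.

\bibitem[{Sussmann(1976)}]{Sussmann1976}
Sussmann, H.J. (1976). Some properties of vector field systems that are not altered by small perturbations. \emph{J. Differential Equations}, 20, 292--315.

\bibitem[{van~der Schaft(2020)}]{vdS2020}
van der Schaft, A.J. (2020). Cyclo-dissipativity revisited. arXiv:2003.10143.

\bibitem[{van~der Schaft and Maschke(1994)}]{vdS1994}
van der Schaft, A.J. and Maschke, B.M. (1994). On the Hamiltonian formulation of nonholonomic mechanical systems. \emph{Rep. Math. Phys.}, 34, 225--233.

\bibitem[{Zabczyk(1989)}]{Zabczyk1989}
Zabczyk, J. (1989). Some comments on stabilizability. \emph{Appl. Math. Optim.}, 19, 1--9.

\end{thebibliography}

\appendix
\section{Proofs}\label{proofs}
\begin{pf*}{Proof of Lemma \ref{closing}}
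Choose smooth functions $\eta_1,\dots,\eta_{n+k}$, supported in the interior of $\mathcal{I}$, whose variations of the end point form a basis. Start at $x(\tau_0)$, with input $v_j$ and time scale $\sigma+\sum c_i\eta_i$, and let $R_j(c)$ be the state after one turn of the circle. Define $R(c)$ in the same way with the input $v$. Then $R(0)=x(\tau_0)$, and the derivative of $R$ at zero is invertible.

Gronwall's inequality, applied to \eqref{scaled} and to its variational equation, shows that $R_j\to R$ in $C^1$ near zero. By the inverse function theorem, there are $c^{(j)}\to0$ with $R_j(c^{(j)})=x(\tau_0)$. These give the required cycles.

The states, time scales and transition matrices converge uniformly, and the inputs converge boundedly in $L^1$. Hence the work converges. Each of the three properties of an interval is the positive definiteness of a Gramian, and these Gramians converge for the same reason. \qed
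\end{pf*}

\begin{pf*}{Proof of Lemma \ref{linear}}
Divide $[0,L]$ into $N$ consecutive blocks, so that the interior of the $i$th block contains $\mathcal{O}_i$ and $\mathcal{I}_i$. Consider the transition matrices over this block produced by smooth gains supported in its interior, and let $\mathcal{T}_i$ be the closure of this set. By $L^1$ approximation, piecewise continuous gains also produce elements of $\mathcal{T}_i$. We claim that
\begin{equation}\label{kill}
\text{for each }\zeta_0\neq0\text{, some }\Lambda\in\mathcal{T}_i\text{ has }\Lambda\zeta_0=0.
\end{equation}
The lemma follows from this claim. Choose $\Lambda_1,\Lambda_2,\dots$ in turn, each annihilating a nonzero vector in the range of the product of its predecessors. The rank drops at every step until it reaches zero, so $\Lambda_N\cdots\Lambda_1=0$. Approximating each factor by an actual transition matrix gives the required gain.

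To prove \eqref{kill}, let $\zeta_0$ evolve with zero input from the start of the block. By observability, $y(s_0)\neq0$ for some $s_0\in\mathcal{O}_i$. Let $s_1$ be the right end of $\mathcal{I}_i$. By controllability, a smooth input $a$ on $[s_0,s_1]$ steers $\zeta(s_0)$ to a nonzero vector in the range of $B(s_1)$. Since $CB$ is injective, $y(s_1)\neq0$.

We next perturb $a$, keeping both end states fixed, so that $y$ has no zero on $[s_0,s_1]$. Let $\beta$ be a smooth $\mathbb{R}^m$-valued function supported in $(s_0,s_1)$. The response from the zero state to the input $\dot\beta$ is $B\beta+\rho$, where
\begin{equation}
\dot\rho=A\rho+(AB-\dot B)\beta,\qquad \rho(s_0)=0.
\end{equation}
Thus $\rho=O(\|\beta\|_{L^1})$. By controllability, a further smooth input of that size returns the response to zero at $s_1$. The output of the corrected input is $CB\beta+O(\|\beta\|_{L^1})$.

Let $t^*$ be a zero of $y$. As $m\geq2$, we can take two narrow bumps $\beta$ with independent values at $t^*$. They give two input variations that preserve the end states and have independent outputs near $t^*$. The zeros of $y$ form a compact subset of $(s_0,s_1)$, so finitely many variations $a_1,\dots,a_r$ serve all of them.

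Consider the inputs $a+\sum c_ja_j$ for small $c\in\mathbb{R}^r$. The map $(c,t)\mapsto y$ has rank at least two at each of its zeros. These zeros therefore lie in countably many submanifolds of dimension $r-1$, whose projections to the $c$-space have measure zero. For almost every small $c$, the output has no zero. Fix such an input and call it $a$ again.

The gain $K=ay^\top/|y|^2$ on $[s_0,s_1]$, with $K=0$ before $s_0$, reproduces this motion. It thus carries $\zeta_0$ into the range of $B(s_1)$. Let $(CB)^+$ be a smooth left inverse of $CB$, so that $\Pi=B(CB)^+C$ is a projection onto the range of $B$. Apply $K=-(\kappa/\epsilon)(CB)^+$ on $[s_1,s_1+\epsilon]$, and $K=0$ afterwards. As $\epsilon\to0$, the transition matrix over this short interval tends to
\begin{equation}
e^{-\kappa\Pi(s_1)}=I_N-(1-e^{-\kappa})\Pi(s_1).
\end{equation}
As $\kappa\to\infty$, this tends to $I_N-\Pi(s_1)$, which annihilates the range of $B(s_1)$. Since $\mathcal{T}_i$ is closed, \eqref{kill} follows. \qed
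\end{pf*}

\end{document}
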